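# EXACT STABILITY EXPONENTS FOR ℓ^p-REGULARIZATION OF PLANAR LIMITED ANGLE TOMOGRAPHY IN DAUBECHIES BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair characterised the operators for which sparse vectors form well-posedness classes, in order to learn when $\ell^0$-regularization can be replaced by $\ell^p$-regularization without a restricted isometry property. We determine the critical value of $p$ for a severely ill-posed problem: planar limited angle tomography, with data in the $\dot H^{1/2}$-norm and Daubechies wavelets with $r$ vanishing moments. Suppose that the closed angular range contains one coordinate direction in its interior and omits the other. For $0\le p<1/r$, we show that the worst case noise amplification of the $\ell^p$ residual method on $s$-term expansions, at arbitrary scales and positions, is $s^{\beta+o(1)}$ with $\beta=(r-\frac12)(2-p)/(1-rp)$. For $1/r<p\le2$ it is infinite once $s$ is large. We also find the exact Hölder exponent of the inverse on $\ell^p$-balls. None of these exponents depends on the opening angle.

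**Key words.** Sparsity, well-posedness classes, non-convex regularization, limited angle tomography, wavelets.

**MSC.** 65J20, 47A52, 44A12, 42C40.

## 1. Introduction

The most direct way of using sparsity in an inverse problem is to bound or penalise the number of non-zero coefficients of the solution. Grasmair [11] characterised the linear operators for which the set $X_s$ of $s$-sparse vectors is a well-posedness class. He showed that compact operators on infinite dimensional spaces are excluded, and he constructed an operator with non-closed range that is well-posed on every $X_s$. The question behind his paper was how far beyond the restricted isometry property of [3] one can replace $\ell^0$-regularization by $\ell^1$-regularization, or at least by $\ell^p$-regularization with some $p>0$.

Two kinds of results bear on this question. In compressed sensing, $\ell^p$-minimisation recovers all $s$-sparse vectors if the restricted isometry constant of order $2s$ is below one and $p$ is small enough [16] (see also [8]). For an ill-posed operator, the exponent obtained in this way tends to zero as $s$ grows. In the theory of inverse problems, linear convergence rates are known under injectivity and range conditions [10, 12, 13], but their constants depend on the solution. Neither approach tells us which $p$ work for all sparsity levels of a given ill-posed problem, or how much stability is lost in passing from $p=0$ to $p>0$.

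We answer these two questions for limited angle tomography. This problem is severely ill-posed [6], and singularities in the missing directions are invisible [15]. Stability estimates under smoothness assumptions are logarithmic [4]. Sparsity does not always help, since there are curvelets in the kernel of the operator [9]. For wavelets on a bounded domain, injectivity gives a linear rate for each fixed sparse solution (see [2]). The recovery guarantees of [1] concern angles drawn from the full circle.

The main result is Theorem 3.1. We work in the plane, use Daubechies wavelets with $r$ vanishing moments, and measure the data in the norm that makes the full Radon transform an isometry. For the usual angular range $[-\alpha_0,\alpha_0]$, with any $0<\alpha_0<\pi/2$, the theorem says the following.

- Every $X_s$ is a well-posedness class, on which the inverse has Lipschitz constant $s^{2r-1+o(1)}$.
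- For $0\le p<1/r$, the $\ell^p$ residual method amplifies the noise on $X_s$, in the worst case, by the factor
$$s^{(r-\frac12)\frac{2-p}{1-rp}+o(1)}.$$
For $1/r<p\le2$ and large $s$, no finite factor exists.
- For $0<p<1/r$, the best possible worst case error on the unit ball of $\ell^p$ at noise level $\delta$ is $\delta^{\frac{1-rp}{1+(r-1)p}+o(1)}$.

In particular, for $r\ge2$ the convex choice $p=1$ has no linear rate that is uniform on $X_s$ for large $s$. For the Haar basis it has one, but the constant grows faster than every power of $s$. We know of no earlier determination of these exponents or of the threshold $1/r$. For arbitrary angular ranges we prove upper bounds of the same form. For the Haar basis and a range inside an open quadrant they are exact as well, and the threshold drops from $1$ to $1/2$.

The upper bounds rest on test functions that can be evaluated from the data. Small wavelets are treated by means of a Blaschke product, a device in the tradition of Turán's power sum method [17], and large ones by aliasing. We also use the Hilbert–Schmidt argument of Donoho and Stark [7]. For the lower bounds we make a long thin stripe invisible by correcting it at finer and finer scales. Iterated corrections in spaces with small exponent are known from harmonic analysis, for instance from [18].

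## 2. Sparse regularization

Let $\Lambda$ be countable, $Y$ a Hilbert space, and $A\colon\ell^2(\Lambda)\to Y$ bounded and linear. Norms without subscript are Hilbert space norms. We write $x_S$ for the restriction of $x$ to $S\subset\Lambda$, and $x^{(n)}$ for its restriction to $n$ entries of largest modulus. Stechkin's inequality states that
$$\|x-x^{(n)}\|_q\le n^{1/q-1/p}\|x\|_p,\qquad 0<p<q\le2. \tag{2.1}$$
As in [11], let
$$X_s:=\{x:|\operatorname{supp}x|\le s\},\qquad \sigma_s:=\inf\{\|Ax\|:x\in X_s,\ \|x\|=1\}.$$
The set $X_s$ is a *well-posedness class* if $A$ maps it homeomorphically onto its image. This holds if $\sigma_{2s}>0$, and the inverse then has Lipschitz constant $1/\sigma_{2s}$.

For $0\le p\le2$ put $R_p(x):=\sum_{\lambda\in\operatorname{supp}x}|x_\lambda|^p$. The *residual method* is the problem
$$R_p(x)\to\min\qquad\text{subject to }\|Ax-y^\delta\|\le\delta. \tag{2.2}$$
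It has a solution whenever $R_p$ is finite at some feasible point, since $R_0$ is integer valued and $R_p$ is coercive and weakly lower semi-continuous for $p>0$.

**Definition 2.1.** *The noise amplification $E_p(s)$ is the supremum of $\|x^\delta-x^\dagger\|/\delta$ over all $x^\dagger\in X_s$, all $\delta>0$, all $y^\delta$ with $\|y^\delta-Ax^\dagger\|\le\delta$, and all solutions $x^\delta$ of (2.2). For $p>0$, the modulus of stability on the $\ell^p$-ball is*
$$\mu_p(\delta):=\sup\{\|x\|:\|x\|_p\le1,\ \|Ax\|\le\delta\}.$$

No method has a worst case error below $\mu_p(\delta)$ on this ball, and (2.2) attains this error up to a constant factor. For $p=0$ we have $x^\delta-x^\dagger\in X_{2s}$, and so
$$E_0(s)\le2/\sigma_{2s}. \tag{2.3}$$

**The basis.** We use the Fourier transform $\hat f(\xi)=\int f(t)e^{-it\cdot\xi}dt$ and the bilinear pairing $(f,g)=\int fg$. The *spectrum* of $f$ is the support of $\hat f$, and $P_\Omega$ denotes multiplication of $\hat f$ by the indicator of $\Omega$.

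Let $\varphi$ and $\psi$ be the real Daubechies scaling function and wavelet with $r\ge1$ vanishing moments [5, Chapter 6]. The case $r=1$ is the Haar system. Both functions are bounded and compactly supported, $\hat\varphi(0)=1$, and
$$\hat\varphi(2\omega)=\Big(\frac{1+e^{-i\omega}}2\Big)^r\mathcal L(\omega)\hat\varphi(\omega),\qquad|\mathcal L(\omega)|^2=\sum_{k=0}^{r-1}\binom{r-1+k}{k}\sin^{2k}\frac\omega2,$$
where $\mathcal L$ is a trigonometric polynomial. In particular $1\le|\mathcal L|\le2^{r-1}$. Hence $\hat\eta(\omega):=\prod_{l\ge1}\mathcal L(2^{-l}\omega)$ defines a compactly supported distribution $\eta$ with
$$(i\omega)^r\hat\varphi(\omega)=(1-e^{-i\omega})^r\hat\eta(\omega),\qquad1\le|\hat\eta(\omega)|\le C(1+|\omega|)^{r-1}. \tag{2.4}$$
It follows that $\hat\varphi$ has no zero in $(-2\pi,2\pi)$, and that $\hat\varphi$ and $\hat\psi$ are $O((1+|\omega|)^{-1})$.

Put $\Phi=\varphi\otimes\varphi$, $\Psi^1=\varphi\otimes\psi$, $\Psi^2=\psi\otimes\varphi$ and $\Psi^3=\psi\otimes\psi$. The functions
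$$\psi_\lambda=2^j\Psi^\iota(2^j\cdot-k),\qquad\lambda=(j,k,\iota)\in\Lambda_{\rm all}:=\mathbb Z\times\mathbb Z^2\times\{1,2,3\},$$
form an orthonormal basis of $L^2(\mathbb R^2)$. We call $j$ the *level* and $t_\lambda:=2^{-j}k$ the *position* of $\lambda$. Wavelets of level below $j$ are finite combinations of the orthonormal scaling functions $\Phi_{j,k}=2^j\Phi(2^j\cdot-k)$. All other wavelets are orthogonal to these functions.

**The operator.** Let $I$ be a closed interval with $0<|I|<\pi$. For $\alpha\in I$, let $\mathcal Rf(\alpha,\tau)$ be the integral of $f$ over the line $t_1\cos\alpha+t_2\sin\alpha=\tau$. Let $Y=L^2(I;\dot H^{1/2}(\mathbb R))$, normed by
$$\|y\|^2=(2\pi)^{-2}\int_I\int_{\mathbb R}|\omega|\,|\hat y(\alpha,\omega)|^2\,d\omega\,d\alpha.$$
For finitely supported $x$ we define $Ax:=\mathcal Rf_x$, where $f_x:=\sum x_\lambda\psi_\lambda$. The Fourier slice theorem [14] gives
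$$\|Ax\|=\|P_\Gamma f_x\|,\qquad\Gamma:=\{\omega(\cos\alpha,\sin\alpha):\omega\in\mathbb R,\ \alpha\in I\}. \tag{2.5}$$
Thus $A$ extends to $\ell^2$ with $\|A\|\le1$.

The index set $\Lambda$ is either $\Lambda_{\rm all}$ or the set $\Lambda_{\rm disc}$ of those $\lambda$ for which $\psi_\lambda$ is supported in the unit disc. The *dilation* $(j,k,\iota)\mapsto(j+1,k,\iota)$ preserves $\|Ax\|$. Applied often enough, it moves any finite set into $\Lambda_{\rm disc}$.

Finally, we attach to $I$ a differential operator $D$ of order $\kappa$, a distribution $\zeta$, and a trigonometric polynomial $\Delta$:

| | $\kappa$ | $D$ | $\zeta$ | $\Delta(\xi)$ |
|---|---|---|---|---|
| $0$ is interior to $I$ | $r$ | $\partial_1^r$ | $\eta\otimes\varphi$ | $(1-e^{-i\xi_1})^r$ |
| otherwise | $2r$ | $\partial_1^r\partial_2^r$ | $\eta\otimes\eta$ | $(1-e^{-i\xi_1})^r(1-e^{-i\xi_2})^r$ |

By (2.4), in both cases $\zeta$ is a compactly supported element of $H^{-\kappa}(\mathbb R^2)$, and
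$$\widehat{D\Phi}=\Delta\hat\zeta. \tag{2.6}$$

The constants in $\lesssim$ may depend on $r$, $I$, and fixed parameters such as $p$, $q$ and $\varepsilon$. They never depend on sparsity levels, supports, or the noise level.

## 3. Well-posedness classes

For $0\le p<1/\kappa$ let
$$\beta(p):=\frac{(\kappa+r-1)(1-p/2)}{1-\kappa p},\qquad\theta(p):=\frac{1-\kappa p}{1+(r-1)p}.$$

**Theorem 3.1.** *Let $\Lambda$ be $\Lambda_{\rm all}$ or $\Lambda_{\rm disc}$.*

*(i) For every $I$ and $r$, every $0\le p<1/\kappa$ and every $\varepsilon>0$,*
$$\sigma_s\gtrsim s^{-\beta(0)-\varepsilon},\qquad E_p(s)\lesssim s^{\beta(p)+\varepsilon},\qquad\mu_p(\delta)\lesssim\delta^{\theta(p)-\varepsilon}\quad(p>0,\ \delta\le1).$$
*In particular, every $X_s$ is a well-posedness class.*

*Assume in addition one of the following:*

- *(S) $I\subset(-\pi/2,\pi/2)$ and $0$ is interior to $I$, so that $\kappa=r$;*
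- *(O) $I\subset(0,\pi/2)$ and $r=1$, so that $\kappa=2$.*

*(ii) The exponents in (i) are exact. That is, for $0\le p<1/\kappa$, as $s\to\infty$ and $\delta\to0$,*
$$\sigma_s=s^{-\beta(0)+o(1)},\qquad E_p(s)=s^{\beta(p)+o(1)},\qquad\mu_p(\delta)=\delta^{\theta(p)+o(1)}\quad(p>0).$$

*(iii) For $p=1/\kappa$, the quantity $E_p(s)$ eventually exceeds every power of $s$. For $1/\kappa<p\le2$, we have $E_p(s)=\infty$ for all large $s$, and $\mu_p(\delta)$ does not tend to zero with $\delta$.*

We prove (i) in this section, and (ii) and (iii) in Section 4. The inequalities leading to (i) are derived on $\ell^2(\Lambda_{\rm all})$, so they also hold on $\ell^2(\Lambda_{\rm disc})$.

The first lemma provides a function that imitates the constant $1$ near given points, although its spectrum may lie far inside $\Gamma$.

**Lemma 3.2.** *Fix a closed disc $V\subset\mathbb R^2\setminus\{0\}$ of radius one and an integer $m\ge1$. For every set $Z\subset\mathbb R^2$ of at most $n$ points there is a smooth function $w$ with spectrum in $\bigcup_{\nu\ge1}\nu V$ such that $1-w$ vanishes to order $m$ on $Z$ and*
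$$\|\nabla^lw\|_\infty\lesssim n^l\quad(l\ge0),\qquad\|w\|_{H^l}\lesssim n^{l-1/2}\quad(l\ge1).$$

*Proof.* Let $\rho=e^{-1/n}$. For $v\in V$ define
$$u_v(z):=\prod_{\tau\in Z}\Big(\frac{1-ze^{-iv\cdot\tau}}{1-\rho ze^{-iv\cdot\tau}}\Big)^m=1-\sum_{\nu\ge1}a_\nu(v)z^\nu.$$
This function is holomorphic for $|z|<1/\rho$. On the circle $|z|=\rho^{-1/2}$, each fraction has modulus $\rho^{-1/2}$. Hence $|u_v|\le e^{m/2}$ on and inside this circle, and Parseval's identity gives $\sum_\nu e^{\nu/n}|a_\nu(v)|^2\le e^m$. Put
$$w(t):=1-\frac1\pi\int_Vu_v(e^{iv\cdot t})\,dv=\sum_{\nu\ge1}\frac1\pi\int_Va_\nu(v)e^{i\nu v\cdot t}\,dv.$$
By the first expression, $1-w$ vanishes to order $m$ on $Z$. Cauchy's estimates for $u_v(e^{i\omega})$ in the strip $|\operatorname{Im}\omega|\le1/(2n)$ give the uniform bounds.

The $\nu$-th term of the series has spectrum in $\nu V$ and $L^2$-norm $2\nu^{-1}\|a_\nu\|_{L^2(V)}$. For $l\ge1$, the Cauchy–Schwarz inequality therefore yields
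$$\|w\|_{H^l}\lesssim\sum_\nu\nu^{l-1}\|a_\nu\|_{L^2(V)}\lesssim\Big(\sum_\nu\nu^{2l-2}e^{-\nu/n}\Big)^{1/2}\lesssim n^{l-1/2}.\qquad∎$$

Next we replace a band-limited test function by one with spectrum in $\Gamma$, almost without changing its action on $n$ prescribed wavelets.

**Lemma 3.3.** *Fix $B\ge1$ and $0<\varepsilon\le1$, and let $n$ be sufficiently large. Let $S\subset\Lambda_{\rm all}$ with $|S|\le n$. Let $G$ have spectrum in $\{|\xi|\le B\}$ and satisfy $\|\hat G\|_{L^1}\le1$ and $\|\hat G\|_{L^2}\le\sqrt n$. Then there is $g\in L^2$ with spectrum in $\Gamma_n:=\Gamma\cap\{1\le|\xi|\le n^2\}$ such that*
$$\|g\|\lesssim n^{\kappa-1/2+\varepsilon},\qquad|(\psi_\lambda,DG-g)|\lesssim n^{-r-1}\quad(\lambda\in S).$$

*Proof.* Put $L=n^{\varepsilon/(3\kappa)}$ and choose the integer $J$ with $nL^2\le2^J<2nL^2$. An integer $m>\kappa$, independent of $n$, will be fixed at the end. Every derivative of $G$ is $O(1)$ in $L^\infty$ and $O(\sqrt n)$ in $L^2$.

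Choose $V$ so that its closed $B$-neighbourhood lies in $\Gamma\cap\{|\xi|\ge1\}$. Let $w$ be given by Lemma 3.2 for $Z=\{t_\lambda:\lambda\in S\}$. Then $Gw$ has spectrum in $\Gamma\cap\{|\xi|\ge1\}$, and
$$\|Gw\|_{H^l}\lesssim n^{l-1/2}\qquad(l\ge1). \tag{3.1}$$
It remains to treat $U:=G(1-w)$.

*Step 1: aliasing.* Choose $\vartheta\in C_c^\infty((-2\pi,2\pi)^2)$ with $\sum_k\vartheta(\cdot+2\pi k)=1$. Choose $\xi^0$ with $\xi^0+[-2\pi,2\pi]^2\subset\Gamma\cap\{|\xi|\ge1\}$, taking $\xi^0$ on the first axis if $0$ is interior to $I$. By (2.4), $\hat\zeta(-\xi)$ has no zero on the support of $\vartheta(\xi-\xi^0)$. Thus
$$\hat\gamma(\xi):=\vartheta(\xi-\xi^0)/\hat\zeta(-\xi)$$
defines a Schwartz function $\gamma$. It satisfies $(\zeta,\gamma(\cdot+k))=\delta_{k,0}$ for $k\in\mathbb Z^2$.

For smooth $F\in H^\kappa$ and $0\le j\le J$, let
$$T_jF:=\sum_kb_k\,\gamma(2^j\cdot-k),\qquad b_k:=\big(\zeta,F(2^{-j}(\cdot+k))\big).$$
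Since $2^J\le2n^{5/3}$, the spectrum of $T_jF$ lies in $\Gamma_n$. The function $F-T_jF$ is annihilated by all $\zeta(2^j\cdot-k)$. By (2.6), it follows that
$$(\psi_\lambda,D(F-T_jF))=0\qquad\text{if }\lambda\text{ has level below }j. \tag{3.2}$$
As $\zeta\in H^{-\kappa}$ has compact support, $\|b\|\lesssim\|F(2^{-j}\cdot)\|_{H^\kappa}$. Rescaling gives
$$\|DT_jF\|\lesssim2^{j(\kappa-1)}\|b\|\lesssim\sum_{l=0}^\kappa2^{j(\kappa-l)}\|\nabla^lF\|. \tag{3.3}$$

*Step 2: decomposition by local scale.* Let $Z_j$ be the set of positions of those $\lambda\in S$ whose level is at least $j$. By mollifying an indicator function, choose $0\le h_j\le1$ that equals $1$ within distance $L2^{-j}$ of $Z_j$, vanishes beyond distance $2L2^{-j}$, and satisfies $|\nabla^lh_j|\lesssim(2^j/L)^l$. Put $\chi_0=1-h_0$ and $\chi_j=h_{j-1}-h_j$ for $1\le j\le J$. Then
$$U=h_JU+\sum_{j=0}^JF_j,\qquad F_j:=\chi_jU.$$
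Since $Z_j\subset Z_{j-1}$, the function $F_j$ vanishes within distance $L2^{-j}$ of $Z_j$.

For $j\ge1$, the support of $\chi_j$ has area $O(nL^24^{-j})$. So each derivative of $G$ has $L^2$-norm $O(\sqrt nL2^{-j})$ on this support. The same bound holds for $j=0$, by the $L^2$-assumption on $G$.

We expand the right side of (3.3) for $F=F_j$ by the Leibniz rule. In terms with no derivative on $w$, we use the bound just obtained and $\|1-w\|_\infty\lesssim1$. In terms with $l\ge1$ derivatives on $w$, we use $\|w\|_{H^l}\lesssim n^{l-1/2}$. With $b$ denoting the coefficients of $T_jF_j$, we get
$$\|DT_jF_j\|\lesssim2^{j(\kappa-1)}\|b\|\lesssim2^{j(\kappa-1)}\sqrt nL+\sum_{l=1}^\kappa2^{j(\kappa-l)}n^{l-1/2}\lesssim n^{\kappa-1/2}L^{2\kappa}. \tag{3.4}$$
Define
$$H:=Gw+\sum_{j=0}^JT_jF_j,\qquad g:=P_{\{|\xi|\le n^2\}}DH.$$
Then $g$ has spectrum in $\Gamma_n$. By (3.1) and (3.4), $\|g\|\lesssim n^{\kappa-1/2}L^{2\kappa}\log n\lesssim n^{\kappa-1/2+\varepsilon}$.

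*Step 3: the error.* We have
$$DG-g=(DH-g)+D(h_JU)+\sum_{j=0}^JD(F_j-T_jF_j).$$
The first term is the part of $D(Gw)$ with frequencies above $n^2$. By (3.1), its norm is $O(n^{2\kappa-l})$ for every $l\ge\kappa$.

The support of $h_J$ lies within distance $2/(nL)$ of $Z$ and has area $O(1)$. On this set, Taylor's formula and Lemma 3.2 give $|\nabla^l(1-w)|\lesssim(nL)^lL^{-m}$ for $l\le\kappa$. Since also $|\nabla^lh_J|\lesssim(nL)^l$, we obtain $\|D(h_JU)\|\lesssim(nL)^\kappa L^{-m}$.

Finally, let $\lambda\in S$ and $0\le j\le J$. If $\lambda$ has level below $j$, then (3.2) applies. Otherwise $t_\lambda\in Z_j$. In this case $F_j$ vanishes near the support of $\psi_\lambda$, and $b_k=0$ whenever $|k-2^jt_\lambda|\le L/2$. The decay of $D\gamma$ gives $|DT_jF_j|\lesssim2^{j\kappa}\|b\|L^{-m}$ on the support of $\psi_\lambda$. As $\|\psi_\lambda\|_{L^1}\lesssim2^{-j}$, it follows from (3.4) that
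$$|(\psi_\lambda,D(F_j-T_jF_j))|\lesssim n^{\kappa-1/2}L^{2\kappa-m}.$$
There are $O(\log n)$ values of $j$, and $L$ is a fixed power of $n$. For $m$ large enough, the total error is therefore $O(n^{-r-1})$. ∎

The next estimate distinguishes between the number $K$ of coefficients to be recovered and the number $n$ of coefficients present. Keeping these two parameters apart is what gives the exact dependence on $p$.

**Proposition 3.4.** *For every $\varepsilon>0$ there is $C$ such that, for all $1\le K\le n$, all $x\in X_n$ and all $S_0\subset\Lambda_{\rm all}$ with $|S_0|\le K$,*
$$\|x_{S_0}\|\le\tfrac12\|x\|+CK^{r-1/2}n^{\kappa-1/2+\varepsilon}\|Ax\|. \tag{3.5}$$

*Proof.* At the cost of increasing $C$, we may assume that $n$ is large. Let $f=f_x$. Let $\mathcal J$ be the set of levels that occur in $S_0$, and let $Q_j$ be the orthogonal projection onto the span of the wavelets of level $j$ in $S_0$. For the annuli $O_l=\{2^l\le|\xi|<2^{l+1}\}$ we have
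$$\|Q_jP_{O_l}\|\le C_02^{-|l-j|/2}. \tag{3.6}$$
Indeed, by dilation we may take $j=0$. The squared norm is then at most
$$\sum_\iota\sup_\xi\sum_{k:\ \xi+2\pi k\in O_l}|\hat\Psi^\iota(\xi+2\pi k)|^2.$$
For $l\ge0$ this is $O(2^{-l})$, by the decay of $\hat\varphi$ and $\hat\psi$. For $l<0$ it is $O(4^l)$, because $\hat\Psi^\iota(0)=0$.

Fix $l_0$ with $\sum_{|l|>l_0}C_02^{-|l|/2}\le1/8$. Split $\bigcup_{|l|\le l_0}O_l$ into the set $\Omega$ on which $\min(|\xi_1|,|\xi_2|)\ge c/K$ and a remainder $\Omega'$. The area of $\Omega'$ is $O(c/K)$. Since $Q_j$ involves at most $K$ wavelets, the Hilbert–Schmidt norm of $Q_jP_{2^j\Omega'}$ is $O(\sqrt c)$. We fix $c>0$ so that this norm is at most $1/(8(2l_0+1))$. Then
$$\|Q_jf\|\le\|P_{2^j\Omega}f\|+\sum_la_{l-j}\|P_{O_l}f\|$$
with numbers $a_l\ge0$ whose sum is at most $1/4$. Young's inequality gives
$$\|x_{S_0}\|\le\Big(\sum_{j\in\mathcal J}\|P_{2^j\Omega}f\|^2\Big)^{1/2}+\tfrac14\|x\|. \tag{3.7}$$

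Suppose that the real function $P_\Omega f$ is non-zero, and define $G\in L^2$ by $DG=P_\Omega f/\|P_\Omega f\|$. On $\Omega$, the symbol of $D$ has modulus $\gtrsim\min(|\xi_1|,|\xi_2|)^r$. Its reciprocal is thus $O(K^{r-1/2})$ in $L^2(\Omega)$ and $O(K^r)$ in $L^\infty(\Omega)$. Hence
$$\|\hat G\|_{L^1}\lesssim K^{r-1/2},\qquad\|\hat G\|_{L^2}\lesssim K^{r-1/2}\sqrt n.$$
We apply Lemma 3.3 to a multiple of $G$, with $S=\operatorname{supp}x$. As $\|x\|_1\le\sqrt n\|x\|$, this gives
$$\|P_\Omega f\|=(f,DG)\lesssim K^{r-1/2}\big(n^{\kappa-1/2+\varepsilon}\|P_{\Gamma_n}f\|+n^{-r-1/2}\|x\|\big).$$
By dilation, the same bound holds with $2^j\Omega$ and $2^j\Gamma_n$. Every point lies in $O(\log n)$ of the sets $2^j\Gamma_n$, and $|\mathcal J|\le K\le n$. So the first term on the right of (3.7) is
$$\lesssim K^{r-1/2}n^{\kappa-1/2+\varepsilon}\sqrt{\log n}\,\|Ax\|+n^{-1/2}\|x\|.$$
Since $\varepsilon$ is arbitrary and $n$ is large, (3.5) follows. ∎

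*Proof of Theorem 3.1 (i).* Taking $K=n=s$ and $S_0=\operatorname{supp}x$ in (3.5) gives the bound for $\sigma_s$. The bound for $E_0$ follows from (2.3).

Now let $0<p<1/\kappa$ and $a:=1/p-1/2$. A computation shows that
$$\beta(p)=r-\frac12+\Big(\kappa-\frac12\Big)\frac{1+(r-1)p}{1-\kappa p},\qquad\theta(p)=\frac a{a+\beta(p)}. \tag{3.8}$$
We claim that, for every $\varepsilon>0$,
$$\|h\|_p\le2^{1/p}s^a\|h\|\qquad\text{implies}\qquad\|h\|\lesssim s^{\beta(p)+\varepsilon}\|Ah\|. \tag{3.9}$$
By (2.1), the hypothesis gives $\|h-h^{(n)}\|\le2^{1/p}(s/n)^a\|h\|$. Let $K$ be a fixed multiple of $s$, so large that $\|h^{(K)}\|\ge\frac78\|h\|$. For $n\ge K$, applying (3.5) to $h^{(n)}$ yields
$$\tfrac38\|h\|\le Cs^{r-1/2}n^{\kappa-1/2+\varepsilon}\|Ah\|+Cs^{r-1+1/p}n^{\kappa+\varepsilon-1/p}\|h\|.$$
Take $\varepsilon<1/p-\kappa$ and $n=\lceil C_1s^{(r-1+1/p)/(1/p-\kappa-\varepsilon)}\rceil$ with $C_1$ large. Then $n\ge K$, and the last term is at most $\|h\|/8$. Since $\varepsilon$ is arbitrarily small, (3.8) now gives (3.9).

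Let $h=x^\delta-x^\dagger$ as in Definition 2.1, and let $S=\operatorname{supp}x^\dagger$. From $R_p(x^\delta)\le R_p(x^\dagger)$ and $p\le1$ we get $R_p(h_{\Lambda\setminus S})\le R_p(h_S)$. By Hölder's inequality, $h$ satisfies the hypothesis of (3.9). As $\|Ah\|\le2\delta$, the bound for $E_p$ follows.

For non-zero $x\in\ell^p$, apply (3.9) with $s=\lceil(\|x\|_p/\|x\|)^{1/a}\rceil$. This gives
$$\|x\|^{a+\beta(p)+\varepsilon}\lesssim\|x\|_p^{\beta(p)+\varepsilon}\|Ax\|^a,$$
and the bound for $\mu_p$ follows from (3.8). ∎

For the Haar basis in case (S), the convex penalty lies exactly at the threshold. The following result complements Theorem 3.1 (iii).

**Proposition 3.5.** *If $r=1$ and $0$ is interior to $I$, then $E_1(s)<\infty$ for every $s$.*

*Proof.* As above, $h=x^\delta-x^\dagger$ satisfies $\|h\|_1\le M\|h\|$ with $M=2\sqrt s$. If the assertion fails, there are thus Haar expansions $f_n=\sum_la_{n,l}\psi_{n,l}$ with $\|f_n\|=1$, $\sum_l|a_{n,l}|\le M$ and $P_\Gamma f_n\to0$. Order the terms by decreasing modulus, so that $|a_{n,1}|\ge1/M$. Translate and dilate $f_n$ so that $\psi_{n,1}$ is supported on the unit square. This does not change $\|P_\Gamma f_n\|$.

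Each $\psi_{n,l}$ is a normalised Haar function on some axis-parallel square. Along a subsequence, $a_{n,l}\to a_l$ for all $l$, and each $\psi_{n,l}$ converges either in norm to such a function $\psi_l$ or weakly to $\psi_l=0$. By (2.1), the tails of the expansions are uniformly small in $L^2$. So $f_n$ converges weakly to $f=\sum a_l\psi_l$, and we have $P_\Gamma f=0$ and $(f,\psi_1)=a_1\ne0$.

The functions $\xi_1\hat\psi_l(\xi)$ are bounded by $4$, and for fixed $\xi_2$ they are finite exponential sums in $\xi_1$. Since $\sum|a_l|\le M$, the function $\xi_1\hat f(\xi)$ is continuous and almost periodic in $\xi_1$. It vanishes on $\Gamma$, hence for all large $\xi_1$ when $\xi_2$ is fixed. It therefore vanishes identically, which contradicts $f\ne0$. ∎

**Remark 3.6.** On $\ell^2(\Lambda_{\rm disc})$, the Radon transform with data in $L^2$ is compact, so by [11, Corollary 3.2] some rescaling of the norms is necessary. Our choice removes the smoothing that is already present with full data and retains the effect of the missing angles. Note that Lemma 3.3 uses data at frequencies above those of the wavelets to be recovered. We make no assertion about detectors that resolve only the scale of these wavelets.

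## 4. Examples

In this section we assume (S) or (O), and we construct the vectors that prove parts (ii) and (iii) of Theorem 3.1. Choose $\varrho\ge1$ such that $|\xi_2|\le\varrho|\xi_1|$ on $\Gamma$, and in case (O) also $|\xi_1|\le\varrho|\xi_2|$. Put $c=1/(2\varrho)$.

We identify a periodic function $z(\xi)=\sum z_ke^{-ik\cdot\xi}$ with its sequence of coefficients, so that $\|z\|_q$ is the $\ell^q$-norm of this sequence. If $M$ is a power of two, the refinement equations for $\eta$ and $\varphi$ provide a trigonometric polynomial $\mathfrak m$ with
$$\hat\zeta(M\xi)=\mathfrak m(\xi)\hat\zeta(\xi).$$
We first replace $\mathfrak m$ by a function that vanishes on one band of $\Gamma$.

**Lemma 4.1.** *Let $1/\kappa<q<2$ and $\tau>0$. For every sufficiently large power of two $M$, there is a smooth periodic function $z$ with real coefficients such that*

*(a) $(z-\mathfrak m)/\Delta$ is smooth;*

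*(b) $z=0$ on $\Gamma\cap\{c/M\le|\xi_1|\le c\}$;*

*(c) the sequence $\tilde z_k:=(1+|k|/M)^3z_k$ satisfies $\|\tilde z\|_q\le\tau M^{\kappa-1}$.*

*Proof.* Fix a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. In this proof the constants do not depend on $M$, and $\nu$ denotes an arbitrarily large fixed number. Since $1/q<\kappa$, condition (c) follows if $\|\tilde z\|_q\lesssim M^{1/q-1}$ up to a power of $\log M$.

*Case (O).* Here $\zeta$ is the Dirac measure and $\mathfrak m=1$. Let $b$ be the $2\pi$-periodisation of $\chi(2\varrho M\omega/c)$, and set
$$z(\xi):=b(\xi_1)+b(\xi_2)-b(\xi_1+\xi_2).$$
Then $z=1$ on both axes, which gives (a). On the set in (b), the moduli of $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ lie in $[c/(\varrho M),1]$, where $b$ vanishes. The coefficients of $b$ are $O(M^{-1}(1+|k|/M)^{-\nu})$, which gives (c).

*Case (S).* Here $\mathfrak m(\xi)=\mathfrak m_1(\xi_1)\mathfrak m_2(\xi_2)$, with factors belonging to $\eta$ and $\varphi$. The first $r$ Taylor coefficients at zero of $\mathfrak m_1(\omega/M)=\hat\eta(\omega)/\hat\eta(\omega/M)$ are bounded uniformly in $M$. Solving a fixed Vandermonde system, we find bounded real numbers $v_0,\dots,v_{r-1}$ such that
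$$v(\omega):=\sum_{l=0}^{r-1}v_le^{-ilM\omega}$$
has the same derivatives of order below $r$ at zero as $\mathfrak m_1$. The coefficients of $\mathfrak m_2$ are $\mathfrak m_{2,l}=\int\varphi(t)\varphi(Mt-l)\,dt$. They are $O(1/M)$, and they vanish unless $|l|\lesssim M$.

For $h=1,2,4,\dots,M$, let $b_h$ be the $2\pi$-periodisation of $\chi(h\omega/c)-\chi(2h\omega/c)$, and let
$$g_h(\omega):=\sum_{k\in\mathbb Z}\chi(h\omega-2\pi k)\,\mathfrak m_2(\omega-2\pi k/h).$$
The function $g_h$ has period $2\pi/h$ and equals $\mathfrak m_2$ on $[-1/h,1/h]$. Define
$$z(\xi):=v(\xi_1)\Big(\mathfrak m_2(\xi_2)-\sum_hb_h(\xi_1)g_h(\xi_2)\Big).$$
All $b_h$ vanish near zero. Near the line $\xi_1=0$ we thus have $z-\mathfrak m=(v-\mathfrak m_1)\otimes\mathfrak m_2$, which proves (a).

On the set in (b) we have $\sum_hb_h(\xi_1)=1$. Moreover, $b_h(\xi_1)\ne0$ implies there that $|\xi_2|\le2\varrho c/h=1/h$, and hence that $g_h(\xi_2)=\mathfrak m_2(\xi_2)$. This proves (b).

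For (c), we use the weight $(1+|k|/M)^3$ in each variable separately. The coefficients of $b_h$ are $O(h^{-1}(1+|k|/h)^{-\nu})$, so their weighted $\ell^q$-norm is $O(h^{1/q-1})$. The coefficients of $g_h$ are supported on $h\mathbb Z$. With $\check\chi$ denoting the inverse Fourier transform of $\chi$, the coefficient with index $hk$ equals
$$\sum_l\mathfrak m_{2,l}\,\check\chi(k-l/h)=O\big((h/M)(1+h|k|/M)^{-\nu}\big).$$
So the weighted norm of $g_h$ is $O((M/h)^{1/q-1})$. Each product $b_h\otimes g_h$ therefore has weighted norm $O(M^{1/q-1})$, and so has $1\otimes\mathfrak m_2$. There are $O(\log M)$ such terms, and multiplication by $v$ is bounded in the weighted norm. ∎

We also need the fact that, for $0<q<2$,
$$f_x=\sum_kd_k\Phi_{l,k}\qquad\text{implies}\qquad\|x\|_q\lesssim\|d\|_q. \tag{4.1}$$
Indeed, each $\Phi_{l,k}$ meets $O(1)$ wavelets of any level $j<l$, with inner products $O(2^{j-l})$. The map from $d$ to the coefficients of level $j$ thus has norm $O(2^{j-l})$ on $\ell^q$ for $q\le1$. It has norm at most one on $\ell^2$. By interpolation, its norm decays geometrically in $l-j$ for every $q<2$, and (4.1) follows.

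**Example 4.2.** *Let $1/\kappa<q<2$. For every $N\in\mathbb N$ there are $x,e\in\ell^2(\Lambda_{\rm all})$ with $A(x+e)=0$ and, uniformly in $N$,*
$$\|e\|_q\lesssim1,\qquad\|x\|\gtrsim N^{r-1/2},\qquad\|x\|_{q'}\lesssim N^{r-1+1/q'}\quad\text{for each }q'\in(0,2)\cup\{\infty\}. \tag{4.2}$$

*Proof.* Fix a non-zero, smooth, real, even, $2\pi$-periodic function $u$ that vanishes on $[-1,1]$. Let $x$ be the sequence of wavelet coefficients of the stripe $f_0$ defined by
$$\hat f_0(\xi):=\Big(\frac{1-e^{-iN\xi_1}}{1-e^{-i\xi_1}}\Big)^ru(\xi_2)\,\hat\Phi(\xi).$$
The first factor has at most $rN$ non-zero coefficients. They lie in $[0,N^{r-1}]$ and have sum $N^r$. Together with (4.1), this gives the bounds for $\|x\|$ and for $\|x\|_{q'}$ with $q'<2$. The bound for $\|x\|_\infty$ follows from $|f_0(t)|\lesssim N^{r-1}(1+|t_2|)^{-2}$ and $\int\sup_{t_2}|\psi_\lambda(t)|\,dt_1\lesssim1$.

By (2.6), $\widehat{Df_0}=d^0\hat\zeta$. Here $d^0(\xi)=(1-e^{-iN\xi_1})^ru(\xi_2)$ in case (S), with a further factor $1-e^{-i\xi_2}$ in case (O). In both cases $\|d^0\|_q\lesssim1$ uniformly in $N$.

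Let $C_*=\sup_t\sum_{j\in\mathbb Z^2}(1+|t-j|)^{-3}$. Fix $M$ and $z$ from Lemma 4.1 with $\tau=1/(2C_*)$, and put
$$d^{l+1}(\xi):=d^l(M\xi)z(\xi).$$
Then
$$|d^{l+1}_k|=\Big|\sum_jd^l_jz_{k-Mj}\Big|\le C_*\Big(\sum_j|d^l_j\tilde z_{k-Mj}|^q\Big)^{1/q}.$$
Summing over $k$ gives $\|d^{l+1}\|_q\le\frac12M^{\kappa-1}\|d^l\|_q$, and hence
$$\|d^l\|_q\lesssim2^{-l}M^{l(\kappa-1)}. \tag{4.3}$$
With the abbreviation $\xi'=\xi/M^{l+1}$, define recursively
$$\hat f_{l+1}(\xi):=\hat f_l(\xi)+M^{-(l+1)\kappa}\,d^l(M\xi')\,\frac{z(\xi')-\mathfrak m(\xi')}{\Delta(\xi')}\,\hat\Phi(\xi').$$
The function $f_{l+1}-f_l$ is a combination of scaling functions of level $(l+1)\log_2M$. By (a), the fraction has rapidly decreasing coefficients. By (4.3), the coefficients of $f_{l+1}-f_l$ with respect to these orthonormal scaling functions thus have $\ell^q$-norm $\lesssim M^{-l(\kappa-1)}\|d^l\|_q\lesssim2^{-l}$. It follows from (4.1) that $f_l$ converges in $L^2$ to a function $f_{x+e}$ with $\|e\|_q\lesssim1$.

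Induction, using (2.6) and the definition of $\mathfrak m$, shows that
$$\widehat{Df_l}(\xi)=d^l(\xi/M^l)\,\hat\zeta(\xi/M^l)=d^0(\xi)\,\hat\zeta(\xi/M^l)\prod_{j=1}^lz(\xi/M^j).$$
On $\Gamma$, the factor $d^0$ vanishes for $|\xi_1|\le c$, by the choice of $u$. The factor $z(\xi/M^j)$ vanishes there for $cM^{j-1}\le|\xi_1|\le cM^j$, by (b). So $\hat f_l=0$ almost everywhere on $\Gamma\cap\{|\xi_1|\le cM^l\}$. In the limit we obtain $P_\Gamma f_{x+e}=0$. ∎

*Proof of Theorem 3.1 (ii) and (iii).* Fix $0\le p\le2$, $1/\kappa<q<2$ and $0<\varepsilon<1$. For large $s$, take $x$ and $e$ from Example 4.2 with $N=\lfloor s^{1-\varepsilon}\rfloor$. If $q'$ is small enough, (2.1) and (4.2) give
$$\|x-x^{(s)}\|_q\lesssim s^{1/q+r-1-\varepsilon/q'}\le1.$$
Put $x^\dagger:=x^{(s)}\in X_s$ and $\tilde x:=-e-(x-x^{(s)})$. Then
$$A\tilde x=Ax^\dagger,\qquad\|\tilde x\|_q\lesssim1,\qquad\|x^\dagger\|\gtrsim N^{r-1/2},\qquad\|x^\dagger\|_\infty\lesssim N^{r-1}. \tag{4.4}$$
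For every $n$, it follows from (2.1) and Hölder's inequality that
$$\|A\tilde x^{(n)}-Ax^\dagger\|\le\delta_n:=Cn^{1/2-1/q},\qquad R_p(\tilde x^{(n)})\lesssim n^{\max(1-p/q,\,0)}.$$
Both $x^\dagger$ and $\tilde x^{(n)}$ are finitely supported. After a common dilation, we may assume that they are supported in $\Lambda$.

Suppose that
$$n^{\max(1-p/q,\,0)}\le c_0N^{1+(r-1)p} \tag{4.5}$$
with a small constant $c_0$. Let $x^\delta$ solve (2.2) for the data $Ax^\dagger$ and $\delta=\delta_n$. Since $\tilde x^{(n)}$ is feasible, $R_p(x^\delta)\lesssim c_0N^{1+(r-1)p}$. On the set $T=\{\lambda:|x^\delta_\lambda|>|x^\dagger_\lambda|/2\}$ we therefore have
$$\|x^\dagger_T\|^2\le2^p\|x^\dagger\|_\infty^{2-p}R_p(x^\delta)\lesssim c_0N^{2r-1}.$$
For small $c_0$, this is at most $\|x^\dagger\|^2/2$. The entries outside $T$ then give $\|x^\delta-x^\dagger\|^2\ge\|x^\dagger\|^2/8$. Thus (4.5) implies
$$E_p(s)\gtrsim N^{r-1/2}n^{1/q-1/2}. \tag{4.6}$$
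If $p>0$, then (4.2) and (4.5) also give $\|x^\dagger-\tilde x^{(n)}\|_p\lesssim N^{r-1+1/p}$, whereas $\|x^\dagger-\tilde x^{(n)}\|\gtrsim N^{r-1/2}$. Normalising this vector, we obtain with $a=1/p-1/2$ that
$$\mu_p\big(N^{-a-r+1/2}\,n^{1/2-1/q}\big)\gtrsim N^{-a}. \tag{4.7}$$

If $p>1/\kappa$, choose $q\le p$. For large $s$, condition (4.5) then holds for all $n$. Letting $n\to\infty$ in (4.6) and (4.7) proves the second assertion of (iii).

If $p\le1/\kappa$, take the largest $n$ allowed by (4.5). Then (4.6) and (4.7) become
$$E_p(s)\gtrsim s^{(1-\varepsilon)\beta_q},\qquad\mu_p(N^{-a-\beta_q})\gtrsim N^{-a},\qquad\beta_q:=r-\frac12+\Big(\frac1q-\frac12\Big)\frac{1+(r-1)p}{1-p/q}.$$
Every large integer $N$ occurs, and $\mu_p$ is monotone. So for $p>0$ we have $\mu_p(\delta)\gtrsim\delta^{a/(a+\beta_q)}$ for small $\delta$.

Now let $q\downarrow1/\kappa$ and $\varepsilon\downarrow0$. For $p=1/\kappa$ we have $\beta_q\to\infty$, which completes the proof of (iii). For $p<1/\kappa$ we have $\beta_q\to\beta(p)$ by the first identity in (3.8), which also holds for $p=0$. Together with (i), this proves the assertions of (ii) about $E_p$ and $\mu_p$. The assertion about $\sigma_s$ follows from the one about $E_0$, from (2.3), and from the monotonicity of $\sigma_s$. ∎

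For exact data, the threshold takes the following form.

**Corollary 4.3.** *Assume (S), and let $\Lambda=\Lambda_{\rm all}$. Every finitely supported $x^\dagger$ is the unique sparsest solution of $Ax=Ax^\dagger$. If $0<p<1/r$, it is also the unique solution of minimal $\ell^p$-norm. If $1/r<p\le2$, there is a finitely supported $x^\dagger$ that is not a solution of minimal $\ell^p$-norm.*

*Proof.* By Theorem 3.1 (i), $A$ is injective on $\ell^p$ for $0<p<1/r$. This proves the first two assertions. For the last one, use (4.4) with $q\le p$. Then $R_p(\tilde x)$ stays bounded as $s\to\infty$, whereas $R_p(x^\dagger)\ge\|x^\dagger\|^2/\|x^\dagger\|_\infty^{2-p}\gtrsim N$. ∎

**Remark 4.4.** On $\ell^2(\Lambda_{\rm disc})$ the operator $A$ is injective, because compactly supported functions have analytic Fourier transforms. Its range is not closed, because $\sigma_s\to0$. It is thus an operator from applications with the properties of the one constructed in [11, Example 4.2]. On this index set exact data do not distinguish between different values of $p$, and the threshold appears only in the stability.

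## 5. Conclusion

We have studied planar limited angle tomography in Daubechies bases, with data in the $\dot H^{1/2}$-norm. For every angular range, all sets $X_s$ are well-posedness classes. If the range contains one coordinate direction in its interior and omits the other, then $\ell^p$-regularization can replace $\ell^0$-regularization at all sparsity levels for $p<1/r$, and it cannot for $p>1/r$. Below this threshold, the exponent of the noise amplification exceeds the optimal value $2r-1$ exactly by the factor $(1-p/2)/(1-rp)$. The opening angle has no influence on these exponents. The orientation of the range relative to the basis does, as the Haar basis in case (O) shows.

We have not determined the exact exponents outside the cases (S) and (O). In particular, they remain open for oblique ranges with $r\ge2$ and for ranges that contain both coordinate directions. Apart from Proposition 3.5, we also leave open whether $E_p(s)$ is finite at the critical value of $p$.
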